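# The Five Trade-Offs of Online Selective Sampling: A Complete Target-Dependent Theory of Mistakes and Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In online selective sampling, a learner predicts the label of each point in an iid stream and decides which labels to request. We give a complete description of the resulting trade-off when constants may depend on the distribution and the target. For every measurable hypothesis class and every pair of nondecreasing rates $m$ and $q$, we determine whether a single algorithm can make $O(m(T))$ expected mistakes with $O(q(T))$ expected queries. Exactly five feasible regions occur, and four combinatorial structures decide which region belongs to a class. In particular, whenever $O(\log T)$ mistakes are attainable at all, the optimal number of queries for attaining them is bounded, arbitrarily slowly growing, of order $\log T$, or of order $T/\log T$. The special case of VC classes answers an open question of Hanneke and Yang (2021).

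## 1 Introduction

A deployed classifier must respond to every input, but finding out whether a response was correct usually has a cost. A *selective sampling* algorithm therefore chooses, after each prediction, whether to pay for the true label. Its performance on a stream of $T$ points is described by two numbers, its mistakes and its queries, and one would like to know which pairs are feasible.

Hanneke and Yang (2021) proposed a general theory of this question for iid streams and realizable labels. Their finest level of analysis fixes the distribution and the target and lets $T$ grow. At that level they studied one family of classes, unions of intervals. They left open whether every VC class admits $O(\log T)$ mistakes together with $o(T)$ queries.

This work settles that level of analysis in full. We find the entire feasible region for every class, whether or not its VC dimension is finite. The upper and lower bounds match up to constant factors.

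### 1.1 Definitions

Let $\mathcal X$ be a Polish space and $\mathcal Y=\{-1,1\}$. We make the usual measurability assumption on the hypothesis class: $\mathcal H=\{h_\theta:\theta\in\Theta\}$, where $\Theta$ is a nonempty Polish space and $(\theta,x)\mapsto h_\theta(x)$ is Borel. Algorithms are universally measurable and may be randomized. Classifiers act on tuples coordinatewise.

The points $X_1,X_2,\ldots$ are iid from an unknown distribution $\mathcal P$, and $Y_t=f^\star(X_t)$ for an unknown $f^\star\in\mathcal H$. In round $t$ the algorithm sees $X_t$, predicts its label, and may query $Y_t$. It cannot return to an earlier point, and it is not told a horizon. Let $\mathcal M_T$ and $\mathcal Q_T$ be its expected numbers of mistakes and queries in the first $T$ rounds.

A *rate* is a nondecreasing function $\mathbb N\to[1,\infty)$. A pair of rates $(m,q)$ is *achievable* for $\mathcal H$ if some algorithm satisfies
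$$\mathcal M_T=O(m(T))\quad\text{and}\quad\mathcal Q_T=O(q(T))\qquad\text{for every }\mathcal P\text{ and every }f^\star\in\mathcal H.$$
The algorithm depends only on $\mathcal H,m,q$. The implicit constants may also depend on $\mathcal P$ and $f^\star$. We write $\log_+u=\max\{\log u,0\}$.

### 1.2 Related Work

**Online Selective Sampling.** For a VC class and a known horizon, Hanneke and Yang (2021) show that a nearly minimax trade-off is obtained by running the disagreement-based algorithm CAL (Cohn, Atlas, and Ladner, 1994) on a subsequence. Their construction spends its queries at the start of the stream, so it does not give one algorithm that works at all times. They also state $O(\log T)$ bounds on both counts for unions of $k$ intervals, which we discuss in Section 2.2.

**Universal Learning.** Bousquet, Hanneke, Moran, van Handel, and Yehudayoff (2021) characterize distribution-dependent rates of supervised learning by infinite Littlestone and VCL trees. We borrow their method of extracting forbidden label patterns from a game. Their targets may be limits of members of $\mathcal H$. Requiring $f^\star\in\mathcal H$, as Hanneke and Yang do, calls for trees in which every infinite branch is realized. Lu (2024) uses such Littlestone trees as obstructions to inductive inference. To obtain algorithms from their absence, we use the unfolding technique of descriptive set theory (Kechris, 1995, Section 21). Centered eluder sequences are taken from Hanneke and Xu (2024).

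**Pool-Based Active Learning.** The closest earlier result is that of Hanneke, Karbasi, Moran, and Velegkas (2024). They introduce star trees and obtain four universal rates for error as a function of the number of labels, extending the $o(1/\varepsilon)$ label bounds of Balcan, Hanneke, and Vaughan (2010) and Hanneke (2012). These learners may inspect a very large unlabeled pool for free. In our setting every point must be predicted, so those guarantees do not determine the trade-off.

Probabilities of shattering were introduced into active learning by Hanneke (2012). Goel, Hanneke, Moran, and Shetty (2023) use them to measure progress in sequential prediction. Our potential function builds on both works.

### 1.3 Summary of Main Results

- We characterize all achievable pairs $(m,q)$ for every class (Theorem 3). Only monotonicity of the rates is assumed.
- We show that $O(\log T)$ mistakes with $o(T)$ queries are possible exactly for classes without a full VCL tree. In that case $O(T/\log T)$ queries suffice, and this rate is optimal already for halfplanes.
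- We show that $O(\log T)$ mistakes with $O(\log T)$ queries are possible exactly for classes without a full star tree.
- The upper bounds rest on two new tools. One identifies a correct finite-dimensional model from arbitrarily few queries, with very high confidence (Lemma 9). The other is a bounded potential that makes the errors of an active learner summable (Lemma 11).

## 2 The Five Trade-Offs

### 2.1 The Characterization

**Definition 1.** An *eluder sequence* for $\mathcal H$ is an infinite sequence $x_1,x_2,\ldots$ for which there are $h,h_1,h_2,\ldots\in\mathcal H$ such that each $h_n$ agrees with $h$ on $x_1,\ldots,x_{n-1}$ and disagrees with it on $x_n$.

The *neighbors* of $y\in\mathcal Y^k$ are the $k$ vectors obtained by flipping one coordinate.

**Definition 2.** We consider three types of infinite trees, with the root at level 1. A node at level $k$ carries a tuple $x\in\mathcal X^{a_k}$ and a *shape* $C\subseteq\mathcal Y^{a_k}$. It has one child for each $y\in C$, and passing to that child assigns the labels $y$ to $x$.

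- In a *Littlestone tree*, $a_k=1$ and $C=\mathcal Y$.
- In a *star tree*, $a_k=k$ and $C$ is the set of neighbors of some vector, called the center.
- In a *VCL tree*, $a_k=k$ and $C=\mathcal Y^k$.

A tree is *full* for $\mathcal H$ if, for every infinite branch, a single $h\in\mathcal H$ agrees with all labels assigned along it.

These structures are nested. Discarding children turns a full VCL tree into a full star tree. In a full star tree, skip the root, and at each later node keep the first point and the two children that flip coordinates 1 and 2. This gives a full Littlestone tree. Any branch of a full Littlestone tree is an eluder sequence. Thus every class belongs to exactly one row of the following table.

**Theorem 3.** *For every $\mathcal H$ and all rates $m,q$, the pair $(m,q)$ is achievable if and only if the condition in the row of $\mathcal H$ holds.*

| Regime | $\mathcal H$ has | Condition on $(m,q)$ |
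|---|---|---|
| I | no eluder sequence | none |
| II | an eluder sequence, but no full Littlestone tree | $q$ is unbounded, or $T=O(m(T))$ |
| III | a full Littlestone tree, but no full star tree | $\log T=O(m(T))$ and $\log_+\frac{T}{m(T)}=O(q(T))$ |
| IV | a full star tree, but no full VCL tree | $\log T=O(m(T))$ and $\frac{T}{m(T)}=O(q(T))$ |
| V | a full VCL tree | $T=O(m(T))$ |

Necessity is Theorem 6 below. Sufficiency is trivial when $T=O(m(T))$, and otherwise follows from Theorems 8 and 12. Taking $m(T)=\ln(eT)$ gives the following consequence.

**Corollary 4.** *Some algorithm has $\mathcal M_T=O(\log T)$ and $\mathcal Q_T=o(T)$ for all $\mathcal P$ and $f^\star\in\mathcal H$ if and only if $\mathcal H$ has no full VCL tree. This includes every VC class. Subject to $O(\log T)$ mistakes, the optimal query rates in regimes I–IV are, respectively, constant, arbitrarily slow but unbounded, $\log T$, and $T/\log T$.*

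### 2.2 Examples

Natural classes occupy all five regimes. The proof is in Appendix A.

**Proposition 5.** *Finite classes are in regime I. Thresholds on $\mathbb R$ at rational locations are in regime II. Unions of at most $k\ge1$ closed intervals are in regime III, as is the class of all finite unions of closed intervals. Halfspaces in $\mathbb R^p$, $p\ge2$, are in regime IV, as is any measurable countable union of VC classes containing them. Compact convex subsets of $\mathbb R^2$ are in regime V.*

This recovers the rates stated in Theorem 9 of Hanneke and Yang (2021), with a different algorithm. For expected mistakes, a change of algorithm is needed. Their algorithm predicts $-1$ and queries only at powers of two until it finds a positive label. On a target interval of mass $w\in(0,1/2)$, it therefore makes at least $wT(1-w)^{1+\log_2T}$ expected mistakes, which grows as a positive power of $T$.

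## 3 Lower Bounds

Each structure imposes a constraint on the feasible region.

**Theorem 6.** *Suppose $(m,q)$ is achievable for $\mathcal H$.*

*(a) If $\mathcal H$ has an eluder sequence and $q$ is bounded, then $T=O(m(T))$.*

*(b) If $\mathcal H$ has a full Littlestone tree, then $\log T=O(m(T))$.*

*(c) If $\mathcal H$ has a full Littlestone tree, then $\log_+(T/m(T))=O(q(T))$.*

*(d) If $\mathcal H$ has a full star tree, then $T=O(m(T)q(T))$.*

*(e) If $\mathcal H$ has a full VCL tree, then $T=O(m(T))$.*

The proof is in Appendix A. Part (b) adapts the random-branch argument of Bousquet et al. (2021). Parts (c)–(e) place infinitely many finite hard problems along one branch, in the spirit of Balcan, Hanneke, and Vaughan (2010).

## 4 From Trees to Finite-Dimensional Models

### 4.1 Rules from Unlabeled Data

Fix one of the three types of tree. A *rule* of arity $k$ assigns to each $x\in\mathcal X^k$ a set $g(x)\subseteq\mathcal Y^k$ of forbidden patterns that intersects every shape in $\mathcal Y^k$. Rules of Littlestone type have arity one. The *violation probability* of $g$ is
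$$v(g)=\mathcal P^k\big(x:f^\star(x)\in g(x)\big),$$
and $g$ is *valid* if $v(g)=0$.

**Lemma 7.** *Suppose $\mathcal H$ has no full tree of the given type. There is a procedure that reads $j$ unlabeled points with probability $2^{-j}$, $j\ge 1$, and outputs a rule. For every $\mathcal P$ and $f^\star\in\mathcal H$, its output is valid with positive probability.*

Write $\mu$ for the distribution of this rule, which depends on $\mathcal P$. By Hoeffding's inequality, $3n$ points suffice for $n$ independent draws from $\mu$, except with probability $e^{-n/6}$.

A valid Littlestone rule determines $f^\star$ almost everywhere. For that type, $\mu$ is thus a prior giving positive mass to the target. This leads to the second part of the next theorem.

**Theorem 8.** *If $\mathcal H$ has no eluder sequence, then $(1,1)$ is achievable. If $\mathcal H$ has no full Littlestone tree, then $(1,q)$ is achievable for every unbounded rate $q$.*

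### 4.2 Model Selection with Arbitrarily Few Queries

A *sample* is a finite sequence of labeled points. A *model* $\mathcal F$ is a universally measurable set of samples that is closed under reordering and under deleting entries. Models play the role of partial concept classes (Alon, Hanneke, Holzman, and Moran, 2021). For $x\in\mathcal X^n$, write $\mathcal F(x)=\{y\in\mathcal Y^n:(x,y)\in\mathcal F\}$.

- $\mathcal F$ is *valid* if every finite iid sample from $\mathcal P$, labeled by $f^\star$, belongs to it almost surely.
- $\mathcal F$ has *VC dimension* at most $d$ if $\mathcal F(x)\ne\mathcal Y^{d+1}$ for all $x\in\mathcal X^{d+1}$.
- $\mathcal F$ has *star dimension* at most $d$ if no $\mathcal F(x)$ contains more than $d$ neighbors of one vector.

The star dimension bounds the VC dimension. Below, *dimension* means star dimension for the star type and VC dimension for the VCL type.

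**Lemma 9.** *Suppose $\mathcal H$ has no full tree of the given type, star or VCL. The procedure $\mathrm{Select}(N,r)$ reads $N$ points, makes at most $r$ queries, and returns a model $\mathcal F$ with an upper bound $d$ on its dimension. For every $\mathcal P$ and $f^\star\in\mathcal H$ there are $d^\star,N^\star$ such that, whenever $N,r\ge N^\star$,*
$$\mathbb P(\mathcal F\text{ is valid and }d=d^\star)\ge1-\exp(-N^{1/7}).$$

The confidence is governed by the number of unlabeled points. This matters because $r$ may grow extremely slowly, while a wrong model can cause linearly many mistakes.

A sample *obeys* a rule of arity $k$ if no $k$ of its entries, in any order, display a forbidden pattern. The procedure builds models by voting over rules. It then uses the method of conditional expectations to pick a net from the stream. Here $\kappa$ is a sufficiently large numerical constant.

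> **Algorithm: Select$(N,r)$**
>
> 0. Replace $r$ by $\min\{r,\lfloor\ln N\rfloor\}$. Let $n=\lfloor N^{1/3}\rfloor$, $J=\lfloor(r/\kappa)^{1/4}\rfloor$, $\gamma=\frac1{6(r+1)}$, and $\lambda_l=\frac34-3l\gamma$.
> 1. Use $3n$ points to draw $n$ rules from $\mu$. For $j\le J$, let $\mathcal F_j$ consist of the samples that obey at least $(1/j-n^{-1/4})n$ drawn rules of arity at most $j$.
> 2. Let $G$ be the set of $\xi=(\xi_0,\xi_1,\ldots,\xi_r)\in\mathcal X^n\times\mathcal X^r$ such that any two members of $\mathcal F_J(\xi)$ agreeing on $\xi_1,\ldots,\xi_r$ differ in at most $n/J$ coordinates.
> 3. For $l=0,\ldots,r$: read $n$ independent completions $(\xi_{l+1},\ldots,\xi_r)$, and then $n$ candidates for $\xi_l$. Accept the first candidate for which at least a $\lambda_l-2\gamma$ fraction of the completions gives $\xi\in G$. If $l\ge1$, query it on arrival.
> 4. Choose a member of $\mathcal F_J(\xi)$ that agrees with the queried labels. Let $\tilde y$ be its restriction to $\xi_0$.
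> 5. Return $(\mathcal F_j,2j^2)$ for the least $j$ such that some member of $\mathcal F_j(\xi_0)$ is within Hamming distance $n/J$ of $\tilde y$.

If $J=0$, or $n^{1/4}<2J$, or some step cannot be completed within the $N$ points, the procedure returns the model containing only the empty sample, with $d=1$. The results of this section are proved in Appendix B.

## 5 Optimal Selective Sampling at All Times

We now treat regimes III and IV. Replacing $m(T)$ by $\min\{m(T),T\}$, assume $m(T)\le T$. Define
$$\nu(T)=\max_{t\le T}\frac{t}{m(t)},\qquad \bar q(T)=\begin{cases}1+\ln\nu(T)&\text{for the star type,}\\ \nu(T)&\text{for the VCL type.}\end{cases}$$
Then $1\le\nu(T)\le T$. Since $q$ is nondecreasing, the conditions of Theorem 3 give $\bar q=O(q)$. If $\nu$ is bounded, then $T=O(m(T))$ and no queries are needed. We therefore assume $\nu$ is unbounded.

### 5.1 Sampling Within a Model

**Theorem 10.** *For every model $\mathcal F$ of dimension at most $d$, where $d\ge1$, there is an algorithm $\mathrm{Base}(\mathcal F,d)$ that never makes more than $3\nu(T)^2$ queries in $T$ rounds. If $\mathcal F$ is valid, then for all $T$,*
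$$\mathcal M_T\le K(m(T)+\ln T),\qquad\mathcal Q_T\le K\bar q(T),$$
*where $K$ depends only on $d$.*

For the star type, Base is CAL run on a subsequence. The VCL type needs more care. Learning afresh whenever the label budget doubles would pay for the same uncertainty at every scale, which can cost an extra logarithmic factor. We instead charge all scales to one bounded potential.

Write $L\oplus L'$ for concatenation of samples. A tuple $S\in\mathcal X^k$ is *shattered over* $L$ if $L\oplus(S,y)\in\mathcal F$ for every $y\in\mathcal Y^k$. Let $\rho_k(L)$ be the $\mathcal P^k$-probability of such tuples, so that $\rho_0(L)=\mathbb 1[L\in\mathcal F]$. Define
$$\Phi(L)=\rho_0(L)+\sum_{k=1}^d\rho_k(L)^{1/k},\qquad \Delta(L,x)=\max_{y\in\mathcal Y}\big[\Phi(L)-\Phi(L\oplus(x,y))\big].$$
The potential $\Phi$ lies in $[0,d+1]$ and does not increase as $L$ grows.

**Lemma 11.** *If $\mathcal F$ has VC dimension at most $d$ and $L\in\mathcal F$, then*
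$$\mathbb E_{X\sim\mathcal P}\left[\frac1{\Delta(L,X)}\right]\le(2d+1)^2.$$

To use the lemma, predict against the label that would lower $\Phi$ the most, and query with probability proportional to $1/\Delta$. Every wrong prediction then produces the same expected decrease in $\Phi$, and the lemma bounds the cost in queries.

Since $\mathcal P$ is unknown, we work with estimates. A *state* consists of a sample $L$ and a block of unlabeled $d$-tuples. It defines $\hat\Phi$ and $\hat\Delta(x)$ by replacing each $\rho_k$, $k\ge1$, with its empirical frequency on the first $k$ coordinates of those tuples. Its *guess* $p(x)$ is the opposite of a label attaining the maximum in $\hat\Delta(x)$. Given an integer $1\le\Lambda\le i^2$, its *residual region* is $R=\{x:\hat\Delta(x)<1/\Lambda\}$.

> **Algorithm: Phase$(L,i,\Lambda)$**
>
> 0. Let $n=\Lambda2^i$ and $U=2(d+1)\Lambda$. From the next $n$ points form $U$ blocks, each of $B=\lfloor2^i/(2d(d+1))\rfloor$ tuples. Start with $L$ and the first block.
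> 1. For each of the next $n$ points $x$: if $x\notin R$, query it with probability $1/(\Lambda\hat\Delta(x))$. If a queried label $y$ differs from $p(x)$ and the current block is not the last, append $(x,y)$ to $L$ and move to the next block.
> 2. Fix $p$ and $R$ as they were at the start of a uniformly random round of Step 1.
> 3. Among the next $n$ points, query all those in $R$.
> 4. Return the final $L$ and a predictor $h_i$. It uses $p$ outside $R$. Inside $R$ it uses the one-inclusion predictor trained on the labels from Step 3.

Base runs these phases in succession, passing $L$ from each to the next. The schedule is given in Appendix C.

### 5.2 The Complete Algorithm

Let $\tau_0=1$. Let $\tau_{i+1}$ be the least integer $t\ge\max\{2\tau_i,\exp(\tau_i^{1/8})\}$ with $\bar q(t)\ge2\bar q(\tau_i)$. Epoch $i$ consists of the rounds in $[\tau_i,\tau_{i+1})$.

> **Algorithm: SelectAndSample**
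>
> 0. For each epoch $i=0,1,\ldots$, run Steps 1 and 2 in parallel.
> 1. Run $\mathrm{Select}(\tau_{i+1}-\tau_i,\,i+1)$ to obtain $(\mathcal F^{(i+1)},d_{i+1})$.
> 2. Predict and query with a fresh copy of $\mathrm{Base}(\mathcal F^{(i)},d_i)$. In epoch 0, predict arbitrarily.

**Theorem 12.** *Suppose $\mathcal H$ has no full tree of the given type, star or VCL, and $\log T=O(m(T))$. Then SelectAndSample achieves $(m,\bar q)$.*

The results of this section are proved in Appendix C.

## 6 Conclusions

When constants may depend on the distribution and the target, the trade-off between mistakes and queries takes one of five forms. No class has an intermediate trade-off. For instance, if a class admits $O(\log T)$ mistakes with $O(T^{0.99})$ queries, then it admits $O(\log T)$ mistakes with $O(\log T)$ queries. Our algorithms are not computationally efficient in general, and we have not tried to control their constants. It would be interesting to know whether a finite classification persists under label noise.

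## A Proofs for the Examples and Lower Bounds

*Proof of Proposition 5.* The classifiers $h_n$ of an eluder sequence are distinct, so finite classes have no such sequence. Rational thresholds have the eluder sequence $x_n=1/n$, with $h$ the threshold at $0$. They have no full Littlestone tree, since such a tree requires uncountably many classifiers.

For compact convex sets, take distinct points on a circle converging to a point outside the sequence. Every subset of the sequence is cut out by its closed convex hull, and this gives a full VCL tree.

The other examples use the following observation. If $\mathcal H=\bigcup_j\mathcal H_j$ has a full tree, then there are an index $j$ and a node $u$ such that $\mathcal H_j$ realizes every finite path through $u$. Otherwise we could extend a path to exclude $\mathcal H_1,\mathcal H_2,\ldots$ in turn, producing an unrealized branch. In particular, a countable union of VC classes has no full VCL tree.

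Suppose finite unions of intervals had a full star tree. Apply the observation with $\mathcal H_j$ the unions of at most $j$ intervals. Among the finite paths through $u$, choose a nonempty one whose labels have the largest number of sign changes along the line. No extension adds a sign change. Hence, within each of the finitely many gaps left by this path's points, the labelings given by the children of any deeper node form a chain. Three neighbors of a vector never form a chain, so each gap contains at most two points of that node. This is impossible at large levels.

A single interval $[0,b]$ gives a full Littlestone tree. Place each node at the midpoint of the current range for $b$, and recurse in the two closed outer thirds. Compactness realizes every branch.

For halfplanes $\mathrm{sign}(au+b-v)$, a point $(u,v)$ corresponds to a nonvertical line in the $(a,b)$-plane. Inside any closed disc of parameters, draw a small regular $k$-gon with no vertical side. Its sides specify $k$ points. Just outside the midpoint of side $i$ there is a smaller closed disc on which only the $i$th label differs from its value inside the polygon. Recurse in these discs, using one or two sides of a triangle at the first two levels. By compactness the resulting star tree is full. $\square$

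*Proof of Theorem 6.* Fix an algorithm achieving $(m,q)$.

**(a)** Let $\mathcal P(\{x_n\})=2^{-n}$. Under the target $h$ the total number of queries is almost surely finite. So for some $n$, with probability at least $1/2$, only the points $x_1,\ldots,x_{n-1}$ are ever queried. On this event the runs under $h$ and $h_n$ coincide, and one of them errs at every occurrence of $x_n$. By the law of large numbers, their expected mistakes sum to at least $(1/2-o(1))2^{-n}T$.

**(b)** Choose a uniformly random branch $b$, with points $x_k$ and labels $y_k$. Let $X_t=x_{K_t}$, where the $K_t$ are iid and $\mathbb P(K_t=k)=2^{-k}$. For every $b$ this is a realizable problem.

Let $A_k$ be the event that the first round $t$ with $K_t\ge k$ satisfies $t\le2^k$, has $K_t=k$, and is a mistake. The first two requirements have joint probability at least $1/4$. Given them, $y_k$ is independent of everything seen when the prediction is made. Thus $\mathbb P(A_k)\ge1/8$.

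Different events $A_k$ concern different rounds. Hence, on branch $b$, we have $\mathcal M_T\ge\lfloor\log_2T\rfloor R_T(b)$, where $R_T(b)$ is the average of $\mathbb P(A_k\mid b)$ over $k\le\log_2T$. Suppose $m(T_j)/\log T_j\to0$ along some sequence. Since $0\le R_T\le1$ and $\mathbb ER_T\ge1/8$, the reverse Fatou lemma gives a branch with $\limsup_jR_{T_j}(b)\ge1/8$. This contradicts $\mathcal M_T=O(m(T))$.

**(c)–(e)** Suppose the relevant conclusion fails. Let $x_0$ be the point at the root, and begin a path by taking one step from the root. Stage $j$ will choose a horizon $T_j$, a finite set $B_j$, and a proper extension of the path. Set $w_1=1/2$ and $w_{j+1}=\min\{w_j/2,\,1/(16T_j)\}$. The final target $f^\star\in\mathcal H$ realizes the resulting branch, and the final distribution is
$$\mathcal P=\sum_jw_j\,\mathrm{Unif}(B_j)+\Big(1-\sum_jw_j\Big)\delta_{x_0}.$$
Let $\mathcal P_j$ be obtained by moving the weights of all stages after $j$ to $x_0$. The first $T_j$ points under $\mathcal P$ and under $\mathcal P_j$ can be coupled to agree with probability at least $7/8$.

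At stage $j$, write $T=T_j$, $M=\lceil jm(T)\rceil$, and $Q=\lceil jq(T)\rceil$. Call a run *cheap* if it has at most $M$ mistakes and at most $Q$ queries in $T$ rounds. We will specify a finite set $\mathcal E$ of extensions. For fixed points and random bits, call an extension *easy* if the run is cheap for some target consistent with the extended path. This event is measurable, because only labelings of the finite support of $\mathcal P_j$ matter.

*Claim.* We can choose $T$, $B_j$ and $\mathcal E$ so that, with probability at least $3/4$ under $\mathcal P_j$, at most a quarter of $\mathcal E$ is easy.

Given the claim, some fixed extension is easy with probability at most $1/2$, and we choose it. Under $(\mathcal P,f^\star)$ the run is then cheap with probability at most $5/8$. Therefore
$$\frac{\mathcal M_{T_j}}{m(T_j)}+\frac{\mathcal Q_{T_j}}{q(T_j)}\ge\frac{3j}8\quad\text{for every }j,$$
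which is a contradiction. It remains to prove the claim.

For (c), let $\mathcal E$ be the $2^{Q+2}$ extensions by $Q+2$ levels, and let $B_j$ be the set of points they label. For (d), descend to a node at level $k=k_0+4(Q+1)$, where $k_0$ is the current level. Let $B_j$ be its points and $\mathcal E$ its $k$ children. These points are distinct and do not occur earlier on the path, since all the children are realized.

In both cases, failure of the conclusion lets us choose $T$ so that $\lambda=w_jT/|B_j|$ is an arbitrarily large multiple of $m(T)$. Using (b), we may arrange that $\lambda>4M$ and $\lambda\ge8\ln(4T)$. In particular $|B_j|\le T$. By a Chernoff bound, with probability at least $3/4$ every point of $B_j$ occurs more than $2M$ times. Any two extensions give opposite labels to some point of $B_j$. On this event, therefore, a given sequence of predictions can witness easiness for at most one extension.

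In (c), a run is determined by the answers to its queries. The answer strings of complete runs form a prefix-free set, so at most $2^Q$ of them have length at most $Q$. Thus at most $|\mathcal E|/4$ extensions are easy.

In (d), the path already fixes all labels outside $B_j$ in the support of $\mathcal P_j$. Consider the run in which $B_j$ is labeled by the center. Its first $Q$ queries touch at most $Q$ points. If a child flips none of these points and its run is cheap, then its run coincides with the center's run. So at most $Q+1\le|\mathcal E|/4$ children are easy.

For (e), descend to a node at a level $k\ge T$, with point set $B_j$ and children $\mathcal E$. Let $D$ count the distinct points of $B_j$ that appear in $T$ rounds. It is a sum of negatively correlated indicators with mean at least $w_jT/2$. Choosing $T/m(T)$ large enough, Chebyshev's inequality gives $D\ge16M$ with probability at least $3/4$. For fixed points and random bits and a uniformly random child, the number of mistakes on first appearances of these points is $\mathrm{Binomial}(D,1/2)$. When $D\ge16M$, this is at most $M$ with probability less than $1/4$. $\square$

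## B Proofs for the Construction of Models

We use the following theorem on games (Bousquet et al., 2021, Theorems A.1 and B.1). Suppose two players alternate forever, the first moving in Polish spaces and the second in countable sets. Suppose the second player's winning set is coanalytic, and each of its wins is guaranteed by a finite prefix of the play. Then either the first player has a winning strategy, or the second has a universally measurable winning strategy.

*Proof of Lemma 7.* Let $\mathcal N=\mathbb N^{\mathbb N}$. Every nonempty Polish space is a continuous image of $\mathcal N$, so we may take $\Theta=\mathcal N$. Every Borel subset of a Polish space $Z$ is the projection of a closed subset of $Z\times\mathcal N$ (Kechris, 1995). Hence there are closed sets $W_k$ such that, for $x\in\mathcal X^{a_k}$ and $y\in\mathcal Y^{a_k}$,
$$h_\theta(x)=y\iff(\theta,x,y,w)\in W_k\text{ for some witness }w\in\mathcal N.$$

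Consider the following game. In round $n$, Builder announces $n$ integers, which are read as
$$\alpha_n=\big(\theta(n),\,w_1(n-1),\,w_2(n-2),\ldots,w_{n-1}(1)\big).$$
Builder also plays a tuple $x_n\in\mathcal X^{a_n}$ and a shape $C_n$. Chooser replies with the index of an element $y_n\in C_n$. An infinite play determines $\theta,w_1,w_2,\ldots\in\mathcal N$, and Builder wins if $(\theta,x_k,y_k,w_k)\in W_k$ for every $k$. No digit of $w_k$ is due until after $y_k$ is known.

Chooser's winning set is open, so the theorem applies. A winning strategy for Builder, followed against all possible replies, would give a full tree. Hence Chooser has a universally measurable winning strategy $\sigma$.

A *code* $\omega$ consists of an integer $n$, announcements $\alpha_1,\ldots,\alpha_n$, shapes $C_1,\ldots,C_{n-1}$, and index tuples $I_k\in\mathbb N^{a_k}$ for $k<n$. There are countably many codes. Given an iid sequence $Z_1,Z_2,\ldots$, a code specifies $n-1$ rounds of play against $\sigma$, with $x_k=Z_{I_k}$. Let $g_\omega(x)$ be the set of replies of $\sigma$ to the next move $(\alpha_n,x,C)$, as $C$ ranges over the shapes. This is a rule, and it depends on finitely many $Z_i$.

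Suppose every $g_\omega$ is almost surely invalid. Tuples with indices beyond those in $\omega$ are independent of $g_\omega$. So, almost surely, every code has an index tuple $I$ with $f^\star(Z_I)\in g_\omega(Z_I)$. Fix a sequence $Z$ with this property, and fix $\theta$ with $h_\theta=f^\star$.

We construct a play by induction. Suppose witnesses $w_1,\ldots,w_{n-1}$ for the earlier rounds have been chosen. Together with $\theta$ they determine $\alpha_n$, and hence a code. Builder plays the corresponding $Z_I$, with a shape to which $\sigma$ replies $f^\star(Z_I)$. A witness $w_n$ then exists, and we choose one. Builder wins this play against $\sigma$, which is a contradiction.

Thus some $g_\omega$ is valid with positive probability. List the codes as $\omega_1,\omega_2,\ldots$, with repetitions if needed, so that $\omega_j$ uses only indices at most $j$. With probability $2^{-j}$, read $j$ points and return $g_{\omega_j}$. $\square$

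*Proof of Theorem 8.* Suppose there is no eluder sequence. Run CAL: query exactly when the hypotheses consistent with past labels disagree, and otherwise predict their common label. Mistakes occur only in queried rounds.

Infinitely many queried points would form an eluder sequence, so the version space is eventually constant. Let $p_n$ be the mass of its region of disagreement after $n$ rounds. By the conditional Borel–Cantelli lemma, $\sum_np_n<\infty$ almost surely, so $p_n$ is eventually zero. Choose $n$ with $\mathbb P(p_n=0)\ge1/2$. The version space after $jn$ rounds lies in the version space of each of $j$ independent blocks of $n$ points. Hence $\mathbb Ep_{jn}\le2^{-j}$, and the expected total number of queries is at most $2n$.

Now suppose there is no full Littlestone tree. Identify a rule $g$ with the classifier $x\mapsto-\min g(x)$. By Lemma 7, the classifiers equal to $f^\star$ almost everywhere have $\mu$-mass $c>0$. Run two copies of the following algorithm, one on the odd rounds and one on the even rounds. Each copy uses the other's points to draw rules. We index one copy's rounds by $t$ and put $r(t)=\min\{q(t),t^{1/3}\}$.

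In round $t$, draw $B_t=\lfloor(t-1)/3\rfloor$ classifiers from $\mu$. For $y\in\mathcal Y^t$, let $\hat\mu_t(y)$ be the fraction of them that label the copy's first $t$ points by $y$. Let $\mu_t(y)$ be the corresponding $\mu$-probability. Let $V_t$ contain the vectors $y$ that agree with the copy's queried labels and have $\hat\mu_t(y)\ge2/r(t)$. Predict with a member of $V_t$ maximizing $\hat\mu_t$, or arbitrarily if $V_t$ is empty. Query if two members of $V_t$ differ in coordinate $t$.

Call the round *good* if the draws are completed and $\max_y|\hat\mu_t(y)-\mu_t(y)|\le1/r(t)$. The draws are independent of the copy's own points. Ordering $\mathcal Y^t$ and applying the Dvoretzky–Kiefer–Wolfowitz inequality, a round fails to be good with probability at most $2\exp(-B_t/(2r(t)^2))+e^{-B_t/6}$. These probabilities are summable.

Consider the $\mu$-mass of the classifiers consistent with the queried labels. A query in a good round $t\le T$ lowers it by at least $1/r(T)$, so there are at most $r(T)\le q(T)$ such queries.

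Almost surely, the true labeling has $\mu_t\ge c$ for every $t$. Once $r(t)\ge4/c$, it therefore lies in $V_t$ in every good round. A mistake in such a round triggers a query, which removes mass at least $c-2/r(t)\ge c/2$. There are at most $2/c$ such mistakes. $\square$

*Proof of Lemma 9.* The query bound is immediate. We verify the rest in three claims.

**Claim 1:** $\mathcal F_j$ has dimension at most $2j^2$.

Each sample in $\mathcal F_j$ obeys at least $n/(2j)$ drawn rules of arity at most $j$. So for any nonempty $D\subseteq\mathcal F_j(x)$, one rule of some arity $k\le j$ is obeyed by at least $|D|/(2j)$ members of $D$.

For the star type, suppose $D$ consists of more than $2j^2$ neighbors of one vector. Then $k$ of them obey the same rule. Restricted to their $k$ flipped coordinates they form a shape, and the rule forbids a member of every shape. This is a contradiction.

For the VCL type, suppose $D=\mathcal Y^s$ with $s=2j^2+1$. The labelings obeying the rule shatter no $k$ coordinates. Sauer's lemma gives $2^s\le2j(s+1)^{j-1}\le4^{j^2}$, which is also a contradiction.

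For the remaining claims, take $N$ and $r$ large. Then $J$ is large and $r\le\ln N$. The procedure needs at most $3n+n^2+(r+1)^2n\le N$ points, and Step 1 is completed except with probability $e^{-n/6}$.

**Claim 2:** Step 3 produces $\xi\in G$, except with probability $o(e^{-\sqrt n})$.

Condition on the rules. On any $n+r$ points, the disagreement sets of pairs of labelings allowed by $\mathcal F_J$ form a set system of VC dimension $O(J^2)$. The $\varepsilon$-net theorem (Haussler and Welzl, 1987) states that, in VC dimension $D$, a random sample of size $O((D/\varepsilon)\log(D/\varepsilon))$ meets every set of mass at least $\varepsilon$ with probability at least $3/4$. Take $\varepsilon=1/(2J)$. Since $\kappa J^4\le r\le n$, a uniformly random set of $r$ positions meets every disagreement set of size greater than $n/J$ with probability at least $3/4$. By exchangeability, $\mathcal P^{n+r}(G)\ge3/4=\lambda_0$.

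Let $\pi_l$ be the probability that an independent completion of the accepted $\xi_0,\ldots,\xi_{l-1}$ lies in $G$. Suppose $\pi_l\ge\lambda_l$. The value of $\pi_{l+1}$ for a random candidate lies in $[0,1]$ and has mean $\pi_l$. It is therefore at least $\lambda_l-\gamma$ with probability at least $\gamma$.

Except with probability $e^{-\gamma n}+2ne^{-2\gamma^2n}$, such a candidate appears and all $n$ empirical fractions are accurate within $\gamma$. A candidate is then accepted, and it has $\pi_{l+1}\ge\lambda_l-3\gamma=\lambda_{l+1}$. By induction $\pi_{r+1}\ge1/4$, which means $\xi\in G$. A union bound over $l$ proves the claim.

**Claim 3:** Let $j^\star$ be the least $j$ with $\mu(\text{arity}\le j,\ v(g)=0)\ge1/j$, which exists by Lemma 7. Except with probability $o(e^{-\sqrt n})$, the procedure returns $\mathcal F_{j^\star}$ and this model is valid.

By Hoeffding's inequality, except with probability $e^{-2\sqrt n}$, at least $(1/j^\star-n^{-1/4})n$ drawn rules are valid and have arity at most $j^\star$. Almost surely, the correctly labeled stream after Step 1 obeys all these rules. Hence every $\mathcal F_j$ with $j^\star\le j\le J$ is valid and contains the true labeling of $\xi$. By Claim 2, $\tilde y$ is within $n/J$ of $f^\star(\xi_0)$, so $j^\star$ passes the test in Step 5.

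It remains to exclude $j<j^\star$. By minimality of $j^\star$ and continuity of measure, there is $\beta>0$ such that
$$\mu(\text{arity}\le j,\ v(g)\le\beta)<1/j-2\beta\qquad\text{for all }j<j^\star.$$
Hoeffding's inequality and a union bound give both of the following, except with probability $e^{-\Omega(n)}$.

- For each $j<j^\star$, fewer than $(1/j-\beta)n$ drawn rules have arity at most $j$ and $v(g)\le\beta$.
- Take any drawn rule of arity $k\le j^\star$ with $v(g)>\beta$, and any of the $n$ candidates for $\xi_0$. The true labels violate the rule on at least $\beta n/(3j^\star)$ of that candidate's $\lfloor n/k\rfloor$ consecutive disjoint $k$-tuples.

For large $N$ and $r$, we have $2/J<\beta/(3j^\star)$ and $n^{-1/4}\le\beta$. A labeling within $n/J$ of $\tilde y$ is within $2n/J$ of the truth, so it still violates every rule in the second item. By the first item, it lies in no $\mathcal F_j(\xi_0)$ with $j<j^\star$.

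The lemma follows with $d^\star=2(j^\star)^2$, since $\sqrt n\ge N^{1/7}$ for large $N$. $\square$

## C Proofs for the Sampling Algorithms

We use two classical facts.

- **Loomis–Whitney inequality** (for product measures, see Finner, 1992). Let $k\ge2$. If deleting any one coordinate maps $A\subseteq\mathcal X^k$ into $A'\subseteq\mathcal X^{k-1}$, then $\mathcal P^k(A)^{k-1}\le\mathcal P^{k-1}(A')^k$.
- **One-inclusion theorem** (Haussler, Littlestone, and Warmuth, 1994). If $D\subseteq\mathcal Y^k$ has VC dimension at most $d$, there is a way of predicting each coordinate from the others that errs on at most $d$ coordinates of every $y\in D$.

In Step 4 of Phase, we put the training points and the test point in a uniformly random order, obtaining a tuple $x$, and apply the second fact to $D=\mathcal F(x)$.

*Proof of Lemma 11.* Write $\rho_k=\rho_k(L)$. Let $s_k(x)$ be the probability over $S\sim\mathcal P^k$ that $(x,S)$ is shattered over $L$, so that $\mathbb Es_k(X)=\rho_{k+1}$. A tuple shattered over either $L\oplus(x,1)$ or $L\oplus(x,-1)$ is shattered over $L$. It is shattered over both exactly when it is counted by $s_k(x)$. Thus
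$$\rho_k(L\oplus(x,1))+\rho_k(L\oplus(x,-1))\le\rho_k+s_k(x).\tag{1}$$

Let $\bar k\le d$ be the largest $k$ with $\rho_k>0$. Then $s_{\bar k}=0$ almost everywhere. For almost every $x$ we may therefore define $k(x)$ as the least $k\le\bar k$ with $s_k(x)\le\rho_k/2$. By (1), for $k=k(x)$ some label of $x$ reduces $\rho_k$ to at most $3\rho_k/4$.

If $k(x)=0$, that label reduces $\rho_0$ from one to zero, so $\Delta(L,x)\ge1$. If $k(x)=k\ge1$, then
$$\Delta(L,x)\ge\big(1-(3/4)^{1/k}\big)\rho_k^{1/k}\ge\frac{\rho_k^{1/k}}{4k}.$$
On the other hand, for $1\le k\le\bar k$, Markov's inequality gives
$$\mathcal P(k(X)=k)\le\mathcal P\big(s_{k-1}(X)>\rho_{k-1}/2\big)\le\frac{2\rho_k}{\rho_{k-1}}\le2\rho_k^{1/k}.$$
The last step is an equality for $k=1$ and follows from Loomis–Whitney for $k\ge2$. Hence $\mathbb E[1/\Delta(L,X)]\le1+\sum_{k=1}^d8k=(2d+1)^2$. $\square$

*Proof of Theorem 10 for the star type.* Maintain a sample $L$, initially empty. In round $t$, if exactly one label $y$ has $L\oplus(X_t,y)\in\mathcal F$, predict it. Otherwise call the round *ambiguous* and predict arbitrarily. If $|L|<\nu(t)^2$, append $X_t$ to $L$, using a queried label in an ambiguous round and the predicted label otherwise. The set of rounds in which points are appended is deterministic, and at most $2\nu(T)^2$ of them occur by time $T$.

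If $\mathcal F$ is valid, then almost surely all recorded labels are true and mistakes occur only in ambiguous rounds. We use the leave-one-out argument of Hanneke (2016). At most $d$ neighbors of the true labeling of $|L|+1$ points are allowed by $\mathcal F$. By exchangeability, a round is ambiguous with probability at most $d/(|L|+1)$.

The rounds in which points are appended therefore contribute at most $d(1+\ln(2\nu(T)^2))$ expected queries and mistakes. In any other round $t\le T$, we have $|L|\ge\nu(t)^2\ge t^2/m(T)^2$. These rounds contribute at most $d\sum_t\min\{1,m(T)^2/t^2\}\le3d\,m(T)$ expected mistakes. Since $\nu(T)\le T$, the bounds follow. $\square$

*Proof of Theorem 10 for the VCL type.* Except where noted, assume $\mathcal F$ is valid. Then $L\in\mathcal F$ throughout, almost surely. We first analyze one phase, conditionally on its input.

**Accuracy of the estimates.** Call $x$ *accurate* for a state if $\hat\Phi$ is within $1/(8\Lambda)$ of $\Phi$ at the three samples $L$ and $L\oplus(x,\pm1)$. Since $|a^{1/k}-b^{1/k}|\le|a-b|^{1/k}$, it suffices that each $\rho_k$ is estimated within $(8d\Lambda)^{-d}$.

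Let $\varepsilon$ be the sum, over the states that occur, of the mass of their inaccurate points. Each block is independent of whether it comes into use, and of the sample $L$ at that moment. Hoeffding's inequality and Fubini's theorem give
$$\mathbb E\varepsilon\le6dU\exp\big(-2B(8di^2)^{-2d}\big)\le16^{-i}$$
for all $i\ge i_0$, where $i_0\ge4$ depends only on $d$. For such $i$, also $n\le i^22^i\le4^i$.

**Queries in one phase.** In Steps 1 and 3, a point $x$ is queried with probability at most $\pi(x)=\min\{1,1/(\Lambda\hat\Delta(x))\}$. At an accurate point, $\Delta\le\hat\Delta+1/(4\Lambda)$, and so $\pi\Lambda\Delta\le5/4$. By Lemma 11, the expected number of queries is at most
$$2n\left(\frac{5(2d+1)^2}{4\Lambda}+16^{-i}\right)\le3(2d+1)^22^i.\tag{2}$$

**Error of one phase.** Let $D_i$ be the total decrease of $\Phi(L)$ during the phase. An update at an accurate point $x\notin R$ lowers $\Phi$ by at least
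$$\hat\Delta(x)-\frac1{4\Lambda}\ge\frac34\hat\Delta(x)\ge\frac3{4\Lambda}.$$
There can be at most $\frac43(d+1)\Lambda<U-1$ such updates. The last block is therefore reached only if an inaccurate point arrives in Step 1. This has probability at most $n16^{-i}\le4^{-i}$.

For the state at the start of round $t$ of Step 1, let $e_t=\mathcal P(x\notin R:p(x)\ne f^\star(x))$. Suppose this state does not use the last block. An accurate point counted by $e_t$ is queried with probability $1/(\Lambda\hat\Delta(x))$, and it then lowers $\Phi$ by at least $\frac34\hat\Delta(x)$. So the conditional expected decrease is at least $3/(4\Lambda)$ times the mass of those points. Summing over rounds,
$$\frac1n\sum_t\mathbb Ee_t\le\frac{4\Lambda}{3n}\mathbb ED_i+16^{-i}+4^{-i}\le2^{1-i}\mathbb ED_i+2\cdot4^{-i}.$$
By Step 2, this bounds the expected error of $h_i$ outside $R$.

The $n$ points of Step 3 and a test point are exchangeable and independent of $R$. Apply the one-inclusion theorem to those of them that lie in $R$. The probability that the test point lies in $R$ and is misclassified is then at most $d/(n+1)$. Altogether, the probability that $h_i$ errs on a fresh point is at most
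$$2^{-i}\left(2\,\mathbb ED_i+2^{1-i}+\frac d\Lambda\right).\tag{3}$$

**The schedule.** Let $u_0=1$, and let $u_i$ be the least integer $u\ge u_{i-1}$ with $\nu(3u2^i)\ge2^i$. Put $t_i=3u_i2^i$, so that $t_{i+1}\ge2t_i$. Start with $L$ empty. For $i\ge i_0$, run $\mathrm{Phase}(L,i,\min\{u_i,i^2\})$ within the rounds $(t_i,2t_i]$, which supply the $3n$ points it needs. For $i<i_0$, make no queries and take $h_i$ constant. Predict with $h_i$ in the rounds $(2t_i,2t_{i+1}]$, and arbitrarily in the first six rounds.

Any phase begun by time $T$ has $2^i\le\nu(t_i)\le\nu(T)$. Summing (2) gives $\mathcal Q_T\le6(2d+1)^2\nu(T)$. Whether or not $\mathcal F$ is valid, phase $i$ makes at most $2n\le2\cdot4^i$ queries, so the total never exceeds $3\nu(T)^2$.

**Total mistakes.** By (3), the expected error of $h_i$ is at most $2^{-i}(b_i+d/u_i)$. Here $b_i=2\mathbb ED_i+2^{1-i}+d/i^2$ for $i\ge i_0$, and $b_i=2^i$ for $i<i_0$. Because $L$ is carried between phases, $\sum_iD_i\le d+1$. Hence $\sum_ib_i$ is bounded by a constant depending only on $d$.

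Let $M=\lceil m(T)\rceil$ and $\bar u_i=\min\{M,u_i\}$. If $3M2^i\le T$, then for every $l\le i$ we have $\nu(3M2^l)\ge3M2^l/m(T)\ge2^l$, so $u_i\le M$ by induction. It follows that $\min\{T,t_i\}\le3\bar u_i2^i$ for every $i$. Thus $h_i$ is used in at most $12\bar u_{i+1}2^i$ of the first $T$ rounds, and
$$\mathcal M_T\le6+12\sum_{0\le i<\log_2T}\left(Mb_i+d\,\frac{\bar u_{i+1}}{\bar u_i}\right).$$
Finally, $\bar u_{i+1}/\bar u_i\le1+\bar u_{i+1}-\bar u_i$, so these ratios sum to at most $\log_2T+M$. This proves the mistake bound. $\square$

*Proof of Theorem 12.* Fix $\mathcal P$ and $f^\star$, and let $T$ lie in epoch $I$. Since $\bar q(T)\ge\bar q(\tau_I)\ge2^I$, the calls to Select use at most $(I+1)^2=O(\bar q(T))$ queries.

Let $\ell_i$ be the number of rounds of epoch $i$ up to time $T$. Call epoch $i$ *successful* if $\mathcal F^{(i)}$ is valid and $d_i=d^\star$. By Lemma 9, for all large $i$ the probability of failure is at most $\delta_i=\exp(-(\tau_i/2)^{1/7})$. Any fixed number of initial epochs contributes only a constant.

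**Successful epochs.** The model of an epoch is independent of that epoch's points, so Theorem 10 applies with $K=K(d^\star)$. The expected number of queries by Base is at most
$$K\sum_{i\le I}\bar q(\ell_i)\le K\Big(\bar q(T)+\sum_{i=1}^I\bar q(\tau_i)\Big)\le3K\bar q(T).$$
Each of the last three epochs contributes at most $K(m(T)+\ln T)$ expected mistakes. The earlier epochs contain fewer than $\tau_{I-2}\le(8\ln\ln T)^8$ rounds in total. Since $\log T=O(m(T))$, the successful epochs contribute $O(m(T))$ mistakes.

**Failed epochs.** Put $\Gamma_i=\exp(\tau_i^{1/8})$. For large $i$, every $t<\tau_{i+1}$ satisfies $\nu(t)\le\Gamma_i$. This is immediate if $t<\Gamma_i$. Otherwise, minimality of $\tau_{i+1}$ gives $\bar q(t)<2\bar q(\tau_i)$, so for either type $\nu(t)\le e\,\nu(\tau_i)^2\le e\tau_i^2\le\Gamma_i$.

A failed epoch therefore has at most $\ell_i\le\nu(\ell_i)m(\ell_i)\le\Gamma_im(T)$ mistakes, and Base makes at most $3\Gamma_i^2$ queries in it. Since $\sum_i\delta_i\Gamma_i^2<\infty$, the failed epochs contribute $O(m(T))$ expected mistakes and $O(1)$ expected queries. This proves Theorem 12 and completes the proof of Theorem 3. $\square$
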